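# The Price of Approximate Strategy-Proofness for Nash Welfare in Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms that place one facility for $n$ agents on the unit interval. Lam, Aziz and Walsh showed that no such mechanism is both strategy-proof and a constant approximation of the Nash welfare, the product of the utilities. We determine how far strategy-proofness must be relaxed to escape this result. Let $\varepsilon\in(0,1)$, let $\lambda=(1-\varepsilon)^2/(4\varepsilon)$, and let $n$ be large in terms of $\varepsilon$. If misreporting never multiplies an agent's utility by more than $1+\varepsilon$, or never adds more than $\sqrt{\varepsilon/n}$ to it, then the approximation ratio is at least $e^{\lambda/200}$. We construct a mechanism that meets both incentive bounds, has ratio at most $e^{\lambda}$, and satisfies Unanimous Fair Share. We also find the exact utilitarian ratio of the Nash solution, whose supremum over $n$ is $(1+\sqrt2)/2$. Finally, we extend the multiplicative trade-off to the $d$-dimensional simplex with the Manhattan metric, where the optimal ratio for large $n$ is $e^{\Theta(d\lambda)}$.

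## 1 Introduction

A group choosing the site of a clinic along a road, or the split of a budget between two projects, faces a facility location problem. Each agent has a favourite point in $[0,1]$, and her utility is one minus her distance from the chosen point. Lam, Aziz and Walsh [9] analysed the mechanism NashFL, which maximizes the product of these utilities. It gives every group of co-located agents a proportional share, and its approximation ratio for total utility is at most $2$.

NashFL can be manipulated, and the same authors prove that every deterministic constant approximation of the Nash welfare shares this defect. They suggest that NashFL may satisfy a weaker form of strategy-proofness, and that it may be less manipulable than the midpoint mechanism. They also ask for its exact utilitarian ratio.

We answer these questions, and a broader one: how manipulable must *any* mechanism be if it approximates the Nash welfare well? We use two measures of manipulability. The *incentive ratio* is the largest factor by which a misreport can raise an agent's utility, and the *gain* is the largest amount by which it can do so.

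**Contributions.** For $\varepsilon\in(0,1)$, write
$$\lambda(\varepsilon)=\frac{(1-\varepsilon)^2}{4\varepsilon},$$
and suppose that $n\ge 200/(\varepsilon(1-\varepsilon)^2)$. Our main result is a lower bound. Every deterministic mechanism with incentive ratio at most $1+\varepsilon$, or with gain at most $\sqrt{\varepsilon/n}$, has Nash welfare ratio at least $e^{\lambda(\varepsilon)/200}$ (Theorems 5 and 6). We assume no anonymity, continuity or efficiency.

We match both bounds, up to the constant in the exponent, with one family of mechanisms. The family runs from NashFL to the strategy-proof Uniform Phantom mechanism. Every member satisfies Unanimous Fair Share and has utilitarian ratio exactly
$$R_n=\max_{k\in\{0,\dots,n\}}\frac{nk}{k^2+(n-k)^2}\le\frac{1+\sqrt2}{2}.$$
For NashFL, this closes the gap $[1.2,2]$ left in [9]. Table 1 collects these results. We also show that on the $d$-dimensional simplex, the optimal exponent for a given incentive ratio grows linearly with $d$ when $n$ is large.

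| Mechanism | Incentive ratio | Gain | Nash ratio | Utilitarian ratio |
|---|---|---|---|---|
| Mid | $4/3$ | $1/4$ | $2^{\Theta(n)}$ [9] | $2-2/n$ [9] |
| NashFL | $[2-\frac1n,\,2]$ | $(1-o(1))/\sqrt n$ | $1$ | $R_n$ |
| BoostedNash | $\le1+\varepsilon$ | $\le\sqrt{\varepsilon/n}$ | $\le e^{\lambda(\varepsilon)}$ | $R_n$ |
| Any | if $\le1+\varepsilon$ | | $\ge e^{\lambda(\varepsilon)/200}$ | |
| Any | | if $\le\sqrt{\varepsilon/n}$ | $\ge e^{\lambda(\varepsilon)/200}$ | |

*Table 1: Deterministic mechanisms on $[0,1]$, for $n\ge200/(\varepsilon(1-\varepsilon)^2)$.*

## 2 Related Work

The closest work is [9]. The proof of its Theorem 9 already yields an exponential lower bound for exactly strategy-proof mechanisms. It moves half of the agents, so it gives nothing for large $n$ once each of them may gain a fixed factor $1+\varepsilon$. Walsh [15] studies the geometric mean of the utilities, again under exact strategy-proofness. We follow [9] in using the product. Our ratios convert to the geometric mean by taking $n$-th roots.

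The Uniform Phantom mechanism is one of the generalized medians of Moulin [12], and was characterized by Freeman et al. [6]. Aziz et al. [1] show that it has utilitarian ratio $R_n$, and that no mechanism with Unanimous Fair Share does better. Brandt et al. [4] show that maximizing the Nash product of *Leontief* utilities is strategy-proof. Our mechanism borrows this idea, but applies it only to the few most extreme agents on each side.

Bei et al. [3] prove that maximizing Nash welfare has incentive ratio $2$ for divisible private goods. They trade this ratio against a constant-factor loss in the geometric mean. Aziz, Lederer and Vollen [2] prove an incentive ratio of $2$ for the Nash product rule in budget division, and show that it is optimal within several classes of rules. Our bound of $2$ for NashFL is the counterpart of these results, and our focus is on what happens below $2$. Relaxations of strategy-proofness have been studied for cost objectives in facility location by Sui and Boutilier [14] and by Fullerton, Hu and Plaxton [7].

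## 3 Preliminaries

There are $n\ge2$ agents with location profile $\mathbf x\in[0,1]^n$. A *mechanism* is a function $f:[0,1]^n\to[0,1]$, so all mechanisms are deterministic. A facility at $y$ gives agent $i$ utility $u(y,x_i)=1-|y-x_i|$.

The sum, minimum and product of the utilities are the utilitarian welfare $USW(y,\mathbf x)$, the egalitarian welfare, and the Nash welfare $Nash(y,\mathbf x)$. For each objective, the *ratio* of $f$ is the supremum over profiles of the optimal value divided by the value at $f(\mathbf x)$. NashFL maximizes the Nash welfare, and Mid returns the midpoint of the two extreme agents.

We write $F_{\mathbf x}(y)=\ln Nash(y,\mathbf x)$. Each function $y\mapsto\ln u(y,x_i)+y^2/2$ is concave. Hence, for $y^*=\mathrm{NashFL}(\mathbf x)$,
$$F_{\mathbf x}(y)\le F_{\mathbf x}(y^*)-\tfrac n2(y-y^*)^2.\tag{1}$$

**Definition 1.** A mechanism $f$ has *incentive ratio at most* $1+\varepsilon$ if
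$$u(f(\mathbf x'),x_i)\le(1+\varepsilon)\,u(f(\mathbf x),x_i)$$
whenever $\mathbf x'$ differs from $\mathbf x$ only in coordinate $i$. It has *gain at most* $\delta$ if $u(f(\mathbf x'),x_i)\le u(f(\mathbf x),x_i)+\delta$ for all such pairs.

The following lemma is the approximate form of partial group strategy-proofness [11].

**Lemma 1.** *Suppose $m$ agents at the same location change their reports. If the incentive ratio is at most $1+\varepsilon$, their utility grows by a factor of at most $(1+\varepsilon)^m$. If the gain is at most $\delta$, it grows by at most $m\delta$.*

*Proof.* Change the reports one at a time. All $m$ agents have the same utility function, so Definition 1 bounds its growth at every step. ∎

## 4 The Boosted Nash Solution: Definition and Structural Properties

NashFL can be viewed as a tug of war in which agent $i$ pulls the facility towards herself with force $1/u(y,x_i)$. An agent to the right of $y$ can raise her force to $1/y$ by reporting $1$. Our mechanism makes this exaggeration on behalf of the $\lambda$ most extreme agents on each side. Their pulls then react so strongly to any movement of the facility that nobody else can move it far.

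Fix a real number $\lambda\in[0,n]$ and sort the profile so that $x_1\le\dots\le x_n$. Define weights
$$\alpha_i=\min\{1,\max\{0,\lambda-i+1\}\},\qquad \beta_i=\alpha_{n+1-i},$$
so that $\sum_i\alpha_i=\sum_i\beta_i=\lambda$. For $y\in(0,1)$, the *pull* of agent $i$ is
$$P_i(y)=\begin{cases}\dfrac{\beta_i}{y}+\dfrac{1-\beta_i}{u(y,x_i)}&\text{if }x_i>y,\\[3mm] \dfrac{\alpha_i}{1-y}+\dfrac{1-\alpha_i}{u(y,x_i)}&\text{if }x_i\le y.\end{cases}$$
The *net pull* is
$$D_{\mathbf x}(y)=\sum_{i:\,x_i>y}P_i(y)-\sum_{i:\,x_i\le y}P_i(y).$$

**Lemma 2.** *Let $0<y<z<1$.*

*(a) We have $P_i(y)\ge1/u(y,x_i)$. Moreover, $P_i(y)\le1/y$ if $x_i>y$, and $P_i(y)\le1/(1-y)$ otherwise.*

*(b) From $y$ to $z$, each agent's signed term in $D_{\mathbf x}$ falls by at least $z-y$.*

*(c) Moving an agent to the right does not decrease $D_{\mathbf x}(y)$.*

*Proof.* For (a), note that $u(y,x_i)\ge y$ if $x_i>y$, and $u(y,x_i)\ge1-y$ otherwise.

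For (b), if $y<x_i\le z$, the term goes from at least $1$ to at most $-1$. Otherwise, each denominator stays in $(0,1]$ and changes by $z-y$. Its reciprocal therefore changes by at least $z-y$, in the direction that lowers the signed term.

For (c), the move weakly raises every coordinate of the sorted profile. The signed term of each rank is nondecreasing in the location at that rank. ∎

**Definition 2.** The *BoostedNash* mechanism $f_\lambda$ returns the unique point of $[0,1]$ such that, within $(0,1)$, $D_{\mathbf x}$ is positive to its left and negative to its right.

This point exists by Lemma 2(b), and can be approximated by binary search. It lies in $[x_1,x_n]$, so $f_\lambda$ is Pareto optimal. The mechanism is also anonymous and commutes with the reflection $y\mapsto1-y$.

For $\lambda=0$, the net pull is the right derivative of $F_{\mathbf x}$, so $f_0$ is NashFL. For $\lambda=n$, the net pull is positive exactly when more than $ny$ agents lie to the right of $y$. Thus $f_n$ is the Uniform Phantom mechanism.

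## 5 Approximation of Welfare Measures

The proofs in this section and the next compare the output with another point. By reflection, we may take that point to lie to the right of the output. We then fix $y$ strictly between the two, so that $y\in(0,1)$ and $D_{\mathbf x}(y)<0$, and prove the required inequality at $y$. Letting $y$ decrease to $f_\lambda(\mathbf x)$ gives the inequality at the output.

### 5.1 Utilitarian Social Welfare

**Theorem 1.** *For every $\lambda\in[0,n]$, the utilitarian ratio of $f_\lambda$ is exactly $R_n$. In particular, this is the utilitarian ratio of NashFL.*

*Proof.* Let $z>y$ be the competing location. Suppose that $k$ agents lie strictly to the right of $y$, and put $\ell=n-k$. We have $\ell\ge1$ because $D_{\mathbf x}(y)<0$. Moving the facility to $z$ adds at most $(k-\ell)(z-y)$ to the total utility. We may therefore assume $k>\ell$, and the increase is then at most $(k-\ell)(1-y)$.

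Lemma 2(a) and $D_{\mathbf x}(y)<0$ give
$$\sum_{i:\,x_i>y}\frac1{u(y,x_i)}\le\frac{\ell}{1-y}.\tag{2}$$
By Cauchy–Schwarz, the agents on the right have total utility at least $k^2(1-y)/\ell$. Every other agent has utility at least $1-y$. Hence
$$\frac{USW(z,\mathbf x)}{USW(y,\mathbf x)}\le1+\frac{k-\ell}{\ell+k^2/\ell}=\frac{nk}{k^2+\ell^2}\le R_n.$$

The matching example is that of [9, Lemma 6]. With $k$ agents at $1$ and $\ell$ agents at $0$, the output is $k/n$. Its total utility is $(k^2+\ell^2)/n$, while location $1$ has total utility $k$. ∎

The supremum of $R_n$ over $n$ is the maximum of $s/(s^2+(1-s)^2)$ on $[0,1]$, which is $(1+\sqrt2)/2$.

### 5.2 Nash Welfare

**Theorem 2.** *For every $\lambda\in[0,n]$, the Nash welfare ratio of $f_\lambda$ is at most $e^\lambda$.*

*Proof.* Let $z>y$. An agent to the right of $y$ has $P_i(y)\ge1/u(y,x_i)$. Every other agent has $P_i(y)\le1/u(y,x_i)+\alpha_i/(1-y)$. The right derivative of $F_{\mathbf x}$ at $y$ is therefore at most $D_{\mathbf x}(y)+\lambda/(1-y)<\lambda/(1-y)$. By concavity,
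$$F_{\mathbf x}(z)-F_{\mathbf x}(y)\le\lambda\,\frac{z-y}{1-y}\le\lambda.\qquad∎$$

## 6 Fairness of the Boosted Nash Solution

A mechanism satisfies *Unanimous Fair Share* if any $s$ agents at a common location each receive utility at least $s/n$. NashFL has this property and has egalitarian ratio $n/2$ [9]. Boosting keeps the first guarantee and nearly keeps the second.

**Theorem 3.** *For every $\lambda\in[0,n]$, the mechanism $f_\lambda$ satisfies Unanimous Fair Share and has egalitarian ratio at most $(n+1)/2$.*

*Proof.* Suppose that $s$ agents share a location to the right of $y$, with utility $v\ge y$. As in (2), we have $s/v\le(n-s)/(1-y)$. Thus $s(1-v)\le s(1-y)\le(n-s)v$, which gives $v\ge s/n$.

Now let $v\ge1/n$ be the least utility at the output. The output lies in $[x_1,x_n]$, so $x_n-x_1\ge1-v$. The optimal egalitarian welfare is then $1-(x_n-x_1)/2\le(1+v)/2\le(n+1)v/2$. ∎

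## 7 Strategic Aspects

We first bound the manipulability of $f_\lambda$. We then show that no mechanism achieves a substantially better trade-off.

### 7.1 Manipulating the Boosted Nash Solution

**Theorem 4.** *Let $\lambda\in[0,n]$ and $\eta=\sqrt{\lambda+1}-\sqrt\lambda$. Then $f_\lambda$ has incentive ratio at most $1+\eta^2$ and gain at most $\eta/\sqrt n$. If $\lambda=\lambda(\varepsilon)$, then $\eta^2=\varepsilon$.*

*Proof.* The last claim follows from $\sqrt{\lambda(\varepsilon)}=\frac{1-\varepsilon}{2\sqrt\varepsilon}$ and $\sqrt{\lambda(\varepsilon)+1}=\frac{1+\varepsilon}{2\sqrt\varepsilon}$.

Suppose that the agent of rank $i$ profits by changing the profile from $\mathbf x$ to $\mathbf x'$. By reflection, assume $x_i>f_\lambda(\mathbf x)$. Her utility rises by at most $\min\{x_i,f_\lambda(\mathbf x')\}-f_\lambda(\mathbf x)$. Take any $y$ and $z$ with
$$f_\lambda(\mathbf x)<y<z<\min\{x_i,f_\lambda(\mathbf x')\},$$
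and put $g=z-y$ and $v=u(y,x_i)$. By taking limits, it suffices to prove $g\le\eta^2v$ and $g\le\eta/\sqrt n$. Note that $D_{\mathbf x}(z)<D_{\mathbf x}(y)<0<D_{\mathbf x'}(z)$.

We first bound the effect of the misreport. By Lemma 2(c), $D_{\mathbf x'}(z)$ is largest when the agent reports $1$. That report replaces $x_k$ by $x_{k+1}$ in the sorted profile for each $k\ge i$, where $x_{n+1}:=1$. Since $\beta_k$ is nondecreasing in $k$, telescoping gives
$$D_{\mathbf x'}(z)-D_{\mathbf x}(z)\le\sum_{k=i}^n(1-\beta_k)\Big(\frac1{u(z,x_{k+1})}-\frac1{u(z,x_k)}\Big)\le(1-\beta_i)\Big(\frac1z-\frac1{v+g}\Big).\tag{3}$$
The left side is positive, so $\beta_i<1$. Hence $\beta_k=0$ for all $k<i$, and the whole weight $\sum_k\beta_k=\lambda$ lies on agents to the right of $z$.

Next we bound the resistance to moving the facility. Put $c=\sum_{k\ne i}(1-\beta_k)$, so that $c\ge\max\{0,n-\lambda-1\}$. Using Lemma 2(b) for $k<i$ and the formula for $P_k$ for $k\ge i$, we get
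$$D_{\mathbf x}(y)-D_{\mathbf x}(z)\ge\lambda\Big(\frac1y-\frac1z\Big)+cg+(1-\beta_i)\Big(\frac1v-\frac1{v+g}\Big).\tag{4}$$

The left side of (4) is smaller than that of (3). Therefore
$$\frac{\lambda g}{yz}+cg\le(1-\beta_i)\Big(\frac1z-\frac1v\Big).$$
The left side here is nonnegative, so we may drop the factor $1-\beta_i\in(0,1]$. Multiplying by $z$ yields
$$\frac{\lambda g}{y}+cgz+\frac zv\le1.\tag{5}$$

We now use that $\eta$ is the positive root of $s^2+2\sqrt\lambda\,s=1$. Dropping $cgz$ from (5) and applying AM–GM gives
$$1\ge\frac{\lambda g}y+\frac yv+\frac gv\ge2\sqrt{\lambda g/v}+\frac gv.$$
Thus $g/v\le\eta^2$.

Since $(\lambda+1)\eta^2\le1$, it follows that $(\lambda+1)g\le v\le1/v$. Hence $cgz+z/v\ge ngz$, and (5) gives
$$1\ge\frac{\lambda g}y+ngy+ng^2\ge2\sqrt{\lambda n}\,g+ng^2.$$
Thus $\sqrt n\,g\le\eta$. ∎

Whether NashFL is less manipulable than Mid turns out to depend on the measure.

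**Proposition 1.** *For $n\ge3$, NashFL has incentive ratio between $2-1/n$ and $2$, and gain at most $1/\sqrt n$. Mid has incentive ratio $4/3$ and gain $1/4$.*

*Proof.* The upper bounds for NashFL are Theorem 4 with $\lambda=0$. If $n-1$ agents are at $0$ and one is at $\frac{n-2}{n-1}$, then NashFL returns $0$. By reporting $1$, the last agent moves the facility to $\frac1n$. This raises her utility from $\frac1{n-1}$ to $\frac1{n-1}+\frac1n$.

Under Mid, consider an agent at distance $c>0$ to the right of the facility. She can move it to the right by at most $(1-x_n)/2\le\frac12-c$. Her utility therefore rises by at most $\min\{c,\frac12-c\}$, which is at most both $\frac14$ and $\frac{1-c}3$. Both bounds are attained when she is at $\frac12$ and all others are at $0$. ∎

### 7.2 Lower Bounds

Both lower bounds use a group of about $1/(4\varepsilon)$ agents. Such a group is large enough to move the Nash optimum substantially, but too small for the mechanism to follow it.

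Fix $\varepsilon\in(0,1)$, and put $\sigma=1-\varepsilon$ and $m=\lceil1/(4\varepsilon)\rceil$. Then $m\sigma^2\ge\lambda(\varepsilon)$, and
$$m\le\frac1\varepsilon,\qquad\sqrt{m\varepsilon}\le1-\frac\sigma3,\qquad(1+\varepsilon)^m\le2-\frac\sigma2.\tag{6}$$
These are immediate for $m=1$. If $m\ge2$, then $\varepsilon<\frac14$ and $m\varepsilon\le\frac14+\varepsilon<1$. This gives $1-\sqrt{m\varepsilon}\ge\frac12(\frac34-\varepsilon)\ge\frac\sigma3$ and $(1+\varepsilon)^m\le e^{1/4}(1+\varepsilon)\le1.3(1+\varepsilon)\le2-\frac\sigma2$.

For the gain, we use two large crowds whose pulls cancel exactly at an endpoint.

**Theorem 5.** *Let $\varepsilon\in(0,1)$ and $n\ge200/(\varepsilon(1-\varepsilon)^2)$. Every mechanism on $[0,1]$ with gain at most $\sqrt{\varepsilon/n}$ has Nash welfare ratio at least $e^{\lambda(\varepsilon)/200}$.*

*Proof.* Let $f$ be such a mechanism, with finite ratio $e^L$. Put $h=\sqrt{m/n}$. By (6), $n\ge200m/\sigma^2$, so $h\le\sigma/14$ and $4/n\le\sigma/50$. Define
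$$b=\Big\lfloor n\,\frac{1-h}{2-h}\Big\rfloor,\qquad p=\frac b{n-b},\qquad q=1-p.$$
Then $m\le b\le n/2$. The function $s\mapsto s/(n-s)$ has derivative at most $4/n$ on $[0,n/2]$, so
$$1-h-\tfrac4n\le p\le1-h.$$

Let $\mathbf x$ have $n-b$ agents at $0$ and $b$ agents at $q$. Obtain $\mathbf x'$ by moving $m$ agents from $q$ to $1$. For $0<y<q$,
$$F_{\mathbf x}'(y)=-\frac{ny}{(1-y)(p+y)},\qquad F_{\mathbf x'}'(y)=\frac1{p+y}\Big(\frac{mp}y-\frac{ny}{1-y}\Big).$$
By concavity, $\mathrm{NashFL}(\mathbf x)=0$. Let $y^*\in(0,1)$ solve $y^*=h\sqrt{p(1-y^*)}$. Then $y^*<h\le q$, so $F'_{\mathbf x'}(y^*)=0$ and $\mathrm{NashFL}(\mathbf x')=y^*$. Also $1-y^*\ge p$, so $y^*\ge hp$.

By (1), $f$ is within distance $r=\sqrt{2L/n}$ of NashFL on both profiles. The utility of an agent at $q$ therefore rises by at least $y^*-2r$ from $f(\mathbf x)$ to $f(\mathbf x')$. By Lemma 1, it rises by at most $m\sqrt{\varepsilon/n}=h\sqrt{m\varepsilon}$. Using (6),
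$$2r\ge h\big(p-\sqrt{m\varepsilon}\big)\ge h\sigma\Big(\frac13-\frac1{14}-\frac1{50}\Big)\ge\frac{h\sigma}5.$$
Squaring gives $L\ge m\sigma^2/200\ge\lambda(\varepsilon)/200$. ∎

NashFL has ratio $1$, so Theorem 5 and Proposition 1 show that its gain is $(1-o(1))/\sqrt n$.

For the incentive ratio, we use one crowd and a distant minority. The argument is no longer in higher dimensions, so we give it on the simplex
$$\Delta_d=\Big\{(y_0,\dots,y_d)\ge0:\ \sum_jy_j=1\Big\},$$
with vertices $e_0,\dots,e_d$. We scale the Manhattan metric to have diameter $1$, so an agent at $x$ has utility
$$u(y,x)=1-\tfrac12\|y-x\|_1=\sum_j\min\{x_j,y_j\}.$$
The case $d=1$ is exactly the unit interval. Definition 1 and Lemma 1 apply unchanged.

Let $\varphi(w)=w-1-\ln w$, which is nonnegative for $w>0$.

**Lemma 3.** *If $w,w'>0$ and $1+w'\le(1+\varepsilon)^mw$, then $\varphi(w)+\varphi(w')\ge\sigma^2/48$.*

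*Proof.* For $a<1$, the inequality $\varphi((1-a)w)\ge0$ rearranges to $\varphi(w)\ge aw+\ln(1-a)$. Put $\Gamma=(1+\varepsilon)^m$ and $\tau=\sigma/12$. Take $a=\tau\Gamma\le\frac16$ for $w$, and $a=-\tau$ for $w'$. Since $\Gamma w-w'\ge1$,
$$\varphi(w)+\varphi(w')\ge\tau+\ln(1-\tau\Gamma)+\ln(1+\tau).$$
For $s\in[0,\frac16]$, we have $\ln(1-s)\ge-s-\frac58s^2$ and $\ln(1+s)\ge s-\frac12s^2$. By (6), the right side is therefore at least $\tau(2-\Gamma)-3\tau^2\ge\sigma^2/48$. ∎

**Theorem 6.** *Let $\varepsilon\in(0,1)$, $d\ge1$ and $n\ge200d/(\varepsilon(1-\varepsilon)^2)$. Every mechanism on $\Delta_d$ with incentive ratio at most $1+\varepsilon$ has Nash welfare ratio at least $e^{d\lambda(\varepsilon)/200}$.*

*Proof.* Let $f$ be such a mechanism, with finite ratio $e^L$. Put $M=n-md$ and $t=m/M$. By (6), $n\ge200md/\sigma^2$, so $dt\le\sigma^2/199$.

For each $S\subseteq\{1,\dots,d\}$, define a profile $\mathbf x^S$ as follows. There are $M$ agents at $e_0$, and the others form $d$ groups of size $m$. Group $j$ is at $e_j$ if $j\in S$, and at $te_0+(1-t)e_j$ otherwise.

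For a facility at $y$, put $w_j=y_j/t$ if $j\in S$, and $w_j=1+y_j/t$ otherwise. Each agent in group $j$ has utility at most $tw_j$, with equality if $y_0\ge t$. The agents at $e_0$ have utility $y_0$, and
$$M\ln y_0\le-M\sum_{j=1}^dy_j=-m|S|-m\sum_{j=1}^d(w_j-1).$$
Consequently,
$$F_{\mathbf x^S}(y)\le md\ln t-m|S|-m\sum_{j=1}^d\varphi(w_j).$$

The point of $\Delta_d$ with $w_1=\dots=w_d=1$ has $y_0=1-|S|t\ge t$. Since $\ln(1-s)\ge-s-s^2$ on $[0,\frac12]$, the value of $F_{\mathbf x^S}$ at that point is
$$md\ln t+M\ln(1-|S|t)\ge md\ln t-m|S|-md^2t.$$
Write $w_j^S$ for the value of $w_j$ at $f(\mathbf x^S)$. It is positive because $L$ is finite. Comparing the last two displays gives, for every $S$,
$$\frac Lm\ge\sum_{j=1}^d\varphi(w_j^S)-\frac{d\sigma^2}{199}.\tag{7}$$

**Case 1** (some output $f(\mathbf x^S)$ has $y_0<t$). Then $\sum_jw_j^S\ge(1-t)/t\ge198d$. Since $\varphi(w)\ge w/2-1$, inequality (7) gives $L\ge97md$, which suffices.

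**Case 2** (every output $f(\mathbf x^S)$ has $y_0\ge t$). Let $j\notin S$. By reporting $e_j$, group $j$ changes the profile from $\mathbf x^S$ to $\mathbf x^{S\cup\{j\}}$. Its true utility changes from $tw_j^S$ to $t(1+w_j^{S\cup\{j\}})$. By Lemmas 1 and 3,
$$\varphi(w_j^S)+\varphi(w_j^{S\cup\{j\}})\ge\sigma^2/48.$$
For each $j$, the average of $\varphi(w_j^S)$ over all $S$ is thus at least $\sigma^2/96$. Averaging (7) gives
$$L\ge md\sigma^2\Big(\frac1{96}-\frac1{199}\Big)\ge\frac{d\lambda(\varepsilon)}{200}.\qquad∎$$

The bounds extend all the way down to exact strategy-proofness.

**Corollary 1.** *Let $n\ge1600$ and $\varepsilon\in[0,\frac12]$. Among mechanisms on $[0,1]$ with incentive ratio at most $1+\varepsilon$, the best Nash welfare ratio is $\exp(\Theta(\min\{n,1/\varepsilon\}))$, with absolute implied constants. The same holds among mechanisms with gain at most $\sqrt{\varepsilon/n}$.*

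*Proof.* For the lower bounds, apply Theorem 5 and Theorem 6 (with $d=1$) to $\varepsilon'=\max\{\varepsilon,800/n\}\le\frac12$. Note that $\lambda(\varepsilon')\ge1/(16\varepsilon')$. For the upper bounds, use $f_{\lambda(\varepsilon)}$ if $\varepsilon>0$ and $\lambda(\varepsilon)\le n$, and the strategy-proof $f_n$ otherwise. Theorems 2 and 4 complete the proof. ∎

In particular, the least incentive ratio that permits an $n$-approximation of the Nash welfare is $1+\Theta(1/\log n)$. The least gain that permits one is $\Theta(1/\sqrt{n\log n})$.

Our last result shows that the linear dependence on $d$ in Theorem 6 is correct. Its proof is in the appendix.

**Theorem 7.** *Let agents and the facility lie in a $d$-dimensional compact convex set $K$ of diameter at most $1$ in some norm, with $u(y,x)=1-\|y-x\|$. For every $\varepsilon\in(0,1)$ and every $n$, some mechanism on $K$ has incentive ratio at most $1+\varepsilon$ and Nash welfare ratio at most $e^{d\lambda(\varepsilon)}$.*

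## 8 Discussion and Future Work

On the line, any fixed incentive ratio above $1$ permits a Nash welfare ratio that is independent of $n$. It can be achieved without giving up Unanimous Fair Share or the utilitarian guarantee of NashFL. For large $n$, however, the ratio must grow exponentially in $1/\varepsilon$. The same function $\lambda(\varepsilon)$ governs both measures of manipulability, although their hard instances differ.

We have not determined the constant in the exponent, which lies between $1/200$ and $1$. BoostedNash uses the endpoints of the interval, and we do not know whether a location-invariant mechanism can match it. The trade-off for gain in higher dimensions, and both trade-offs for several facilities, remain to be studied.

## A Proof of Theorem 7

We work in the affine hull of $K$. By Lee and Yue [10], $K$ has a $d$-self-concordant barrier $B$. This is a smooth, strictly convex function on the interior of $K$ that tends to infinity at the boundary. Write $\|v\|_y=(v^\top\nabla^2B(y)v)^{1/2}$. We use three standard properties [13, Sections 4.1–4.2], valid at every interior point $y$:

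1. If $\|v\|_y\le1$, then $y+v\in K$.
2. For interior $z$ and $r=\|z-y\|_y$, we have $\langle\nabla B(z)-\nabla B(y),z-y\rangle\ge r^2/(1+r)$.
3. For all $z\in K$, we have $\langle\nabla B(y),z-y\rangle\le d$.

Put $\lambda=\lambda(\varepsilon)$. Each utility $u_j=u(\cdot,x_j)$ is concave and nonnegative on $K$, and positive in its interior. The mechanism returns the unique maximizer $y$ of $F_{\mathbf x}-\lambda B$.

For $z\in K$ and $s\in[0,1]$, concavity gives $u_j(y+s(z-y))\ge u_j(y)+s(u_j(z)-u_j(y))$. Letting $s$ decrease to $0$, the optimality of $y$ implies
$$\sum_j\Big(\frac{u_j(z)}{u_j(y)}-1\Big)\le\lambda\langle\nabla B(y),z-y\rangle.\tag{8}$$
This is the usual proportional fairness inequality [5, 8] with a barrier term. Property 3 and $\ln w\le w-1$ now give $F_{\mathbf x}(z)-F_{\mathbf x}(y)\le d\lambda$.

Suppose that agent $i$ reports $x_i'$ and moves the output to $z\ne y$. Put $u'=u(\cdot,x_i')$ and $r=\|z-y\|_y$. Add (8) to its counterpart for the new profile, with $y$ and $z$ exchanged. Every agent $j\ne i$ contributes a term of the form $w+1/w-2\ge0$. By Property 2,
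$$\Big(\frac{u_i(z)}{u_i(y)}-1\Big)+\Big(\frac{u'(y)}{u'(z)}-1\Big)\le-\frac{\lambda r^2}{1+r}.$$

By Property 1, the point $\bar y=y-(z-y)/r$ lies in $K$. Since $y=(z+r\bar y)/(1+r)$, concavity gives $u'(y)\ge u'(z)/(1+r)$. Hence
$$\frac{u_i(z)}{u_i(y)}-1\le\frac{r-\lambda r^2}{1+r}\le\varepsilon.$$
The last step holds because $\lambda r^2-(1-\varepsilon)r+\varepsilon=(\sqrt\lambda\,r-\sqrt\varepsilon)^2\ge0$. ∎
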